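# Identifiable Operators Can Need $K$ Times More Samples Than Their Directions Under Zero-Third-Cumulant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent skewed loadings identify $K$ latent directions in $\mathbb R^d$ from one environment, provided the independent noise has zero third cumulant. FIRE bounds the error of each direction and then assembles the directions into an operator. We show that the operator is statistically harder to estimate than its parts.

Assume well-conditioned mixing, skewness bounded away from zero and bounded eighth moments. With $N$ unpaired and $n$ paired subjects, the minimax error, capped at one, is of order $\sqrt{d/(n+N)}$ for the directions and $\sqrt{d/(n+N/K)}$ for the operator in spectral norm. The slower rate also governs the signal subspace when $K\le d/2$. Thus, for $K\asymp d$, no algorithm avoids a quadratic sample size without pairing.

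The lower bound holds for every fixed skewed loading law with eight moments, even if that law is known. The construction is sub-Gaussian whenever the law is. A second construction uses Poisson loadings and centrally symmetric noise, and is not sub-Gaussian. A bound on quadratic forms of the noise interpolates sharply between the two rates, and Gaussian noise incurs no penalty. The matching estimator is not claimed to run in polynomial time.

## 1 Introduction

Multi-site studies usually measure each subject once. Measuring the same subject at two sites is expensive, so it matters which conclusions require it. FIRE (Anonymous, 2027) shows that identification does not. If the loadings are independent and skewed, and the independent noise has zero third cumulant, a single environment determines the latent directions. For sub-Gaussian data and $N\gtrsim d^2$, its Proposition 2 estimates each direction to accuracy $\sqrt{d/N}$, up to conditioning.

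FIRE uses the directions jointly. Its predictor applies an operator $I+\sum_k\alpha_kB_k$, where $B_k$ projects onto the $k$th direction. Its whitened estimator needs the signal covariance in spectral norm. Small errors in $K$ directions can add up to an error $\sqrt K$ times larger in either object. Under Gaussian noise a good estimator avoids this accumulation. We show that under the noise condition of FIRE's propositions, every estimator suffers it in the worst case.

The obstruction is a common tilt of all directions toward one unknown vector. We construct noise that has exactly zero third cumulant and leaves only $O(1/K)$ of the usual information about this tilt. The bound covers the whole observation law, so higher moments and likelihood methods do not escape it. A second measurement of the same subject, with independent noise, restores the usual rate.

Under the conditioning and moment assumptions of Section 3.1, the contributions are:

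1. A spectral-norm lower bound of order $1\wedge\sqrt{dK/N}$ for the operator, the signal covariance and, when $K\le d/2$, the signal subspace. It holds inside FIRE's sub-Gaussian class.
2. The same bound for symmetric noise with Poisson loadings.
3. The minimax operator rate for any mixture of paired and unpaired subjects, and for every level of quadratic fluctuation of the noise.

## 2 Related Work

**Rates for individual directions.** The closest result is that of Auddy & Yuan (2023). For noiseless, whitened independent component analysis (ICA) with nonzero kurtosis, they prove a minimax angular rate of $\sqrt{d/N}$. They also show that low-degree algorithms need about $d^2$ samples. Our pilot estimator follows their scheme of robust moment estimation and minimum-distance fitting, and our direction rate serves only as a baseline. The quadratic threshold proved here applies to all algorithms. Bi et al. (2026) find a quadratic threshold for Gaussian sources whose variances differ between two environments. That threshold comes from crowded variance profiles and already affects individual directions.

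**Subspaces and perturbations.** In Gaussian spiked models the spectral-norm subspace rate does not grow with the rank (Cai et al., 2015). We know of no earlier spectral-norm lower bound above $\sqrt{d/N}$ for well-conditioned ICA with skewed sources. Auddy & Yuan (2020) prove dimension-free perturbation bounds for orthogonal tensors. Their example (15) uses a common tilt to separate the tensor norm from the norm of a flattening. We use the same geometry. The new step is a noise distribution that hides the tilt statistically.

**Multiple views and probabilistic tools.** Cancelling view-specific noise through cross-moments is classical, as is the tensor power step in our refinement (Anandkumar et al., 2014). We use median-of-means estimation in a norm (Lugosi & Mendelson, 2019). The lower bounds rely on Rio's (2009) Wasserstein central limit theorem and Talagrand's (1996) transport inequality.

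## 3 Method

### 3.1 Problem Setup and Notation

A subject with loadings $a\in\mathbb R^K$ is observed in environment $e$ as

$$u_e=C_ea+\varepsilon_e\in\mathbb R^d,\qquad C_e=A_eD. \tag{1}$$

Here $D$ is a shared dictionary and $A_e$ is invertible. Environment 1 is the reference. Write $C_1=[c_1,\dots,c_K]$, $B_k=c_kc_k^\top/\|c_k\|^2$ and $S=C_1C_1^\top$. Let $\Pi$ project onto the span of the $c_k$.

The norm $\|\cdot\|$ is Euclidean for vectors, spectral for matrices and injective for tensors. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. The symbol $\wedge$ denotes a minimum.

**Assumption 1 (Model class).** Fix $L\ge1$ and $\Gamma\in[1,\infty]$.

- (i) The loadings are independent, centered and of unit variance, with $\|a_k\|_8\le L$. Their third moments $\mu_k$ satisfy $|\mu_k|\ge1/L$.
- (ii) Every $C_e$ has its $K$ singular values in $[1/L,L]$.
- (iii) The $\varepsilon_e$ are centered, have zero third cumulant, and are independent of each other and of $a$. Also $\|\langle p,\varepsilon_e\rangle\|_8\le L$ for unit $p$.
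- (iv) If $\Gamma<\infty$, then $\|\varepsilon_1^\top M\varepsilon_1-\mathbb E\,\varepsilon_1^\top M\varepsilon_1\|_4\le L^2\sqrt\Gamma\,\|M\|_F$ for every matrix $M$.

FIRE's propositions impose no condition like (iv), which corresponds to $\Gamma=\infty$. Gaussian noise satisfying (iii) satisfies (iv) with a universal $\Gamma$. Put $\Gamma_K=\Gamma\wedge K$.

**Data.** Subjects are independent draws from the model. We observe $N$ subjects in the reference alone and $n$ *paired* subjects in all environments, of which there are at least two. Any number of further subjects may be observed outside the reference.

**Losses.** For estimated rank-one projectors $\hat B_k$ and an estimated projector $\hat\Pi$, define

$$\ell_{\rm dir}=\min_\pi\max_k\|\hat B_k-B_{\pi(k)}\|,\qquad \ell_{\rm span}=\|\hat\Pi-\Pi\|,$$

$$\ell_{\rm op}=1\wedge\min_\pi\max_{\alpha\in[-1,1]^K}\Big\|\sum_k\alpha_k(\hat B_k-B_{\pi(k)})\Big\|,$$

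where $\pi$ ranges over permutations. The first loss is FIRE's maximum sine error. The last is the error of its operator over bounded loadings.

For each loss, the minimax error $\mathcal R$ is the infimum of $\rho$ such that some estimator has $\Pr(\ell>\rho)\le1/4$ throughout the class. Estimators may know $K$, $L$ and $\Gamma$.

### 3.2 Masking a Common Tilt

Take $c_k=\mathbf e_k+h/\sqrt K$, with $h$ orthogonal to $\mathbf e_1,\dots,\mathbf e_K$. Each direction moves by about $\|h\|/\sqrt K$, while the span moves by about $\|h\|$.

Now place an independent copy $a'$ of the loadings in the noise, with the opposite tilt. The first $K$ coordinates see $a+a'$, and the direction $h$ sees $K^{-1/2}\sum_k(a_k-a_k')$. Given the sums, the differences have independent random signs. Their normalized total is therefore nearly an independent Gaussian, and its variance can be absorbed into the noise covariance.

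This noise has a nonzero third cumulant. Further copies cancel all of it except a term of size $\|h\|/\sqrt K$, which couples $h$ to the squared norm of the first $K$ coordinates. A shared random noise scale cancels that term. It requires only a random shift of size $\|h\|/\sqrt K$, which reveals information of order $\|h\|^2/K$. Appendix C gives the construction in full.

### 3.3 Two-Stage Recovery

Stage 1 fits a well-conditioned rank-$K$ tensor to a robust third-moment estimate. Stage 2 applies one tensor power step to fresh data and estimates all $K$ updates as a single matrix. Its variance is governed by a quadratic form in the noise. For paired subjects this becomes a bilinear form in two independent noises, whose fluctuations do not grow with $K$. Appendix A gives the procedure.

### 3.4 Theory Summary

Throughout, $d\ge2$, $1\le K\le d$ and $n+N\ge1$. Set

$$\rho_{\rm dir}=1\wedge\sqrt{\frac d{n+N}},\qquad \rho_{\rm op}=1\wedge\sqrt{\frac d{n+N/\Gamma_K}}.$$

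**Theorem 1 (Minimax rates).** There is a universal $L_0$ such that, under Assumption 1 with $L\ge L_0$,

$$\mathcal R_{\rm dir}\asymp\rho_{\rm dir},\qquad \mathcal R_{\rm op}\asymp\rho_{\rm op}.$$

If $K\le d/2$, then also $\mathcal R_{\rm span}\asymp\rho_{\rm op}$. The constants depend only on $L$.

The lower bounds do not depend on an adversarial choice of loadings.

**Proposition 2 (Lower bound for every loading law).** Let $\nu$ be a centered law with unit variance, nonzero third moment and finite eighth moment. Let $L\ge L_0(\nu)$. There is a finite family of models satisfying Assumption 1, all with i.i.d. loadings of law $\nu$, such that:

- Every estimator of $\sum_kB_k$ has spectral error $\gtrsim\rho_{\rm op}$ with probability at least $1/2$ under some member.
- The same holds for $S$, and for $\Pi$ if $K\le d/2$.
- If $\nu$ is sub-Gaussian, every member has $\sup_{\|p\|=1}\|\langle p,u_e\rangle\|_{\psi_2}\lesssim1$.

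A second family, with Gaussian noise, forces $\ell_{\rm dir}\gtrsim\rho_{\rm dir}$ in the same sense. The constants depend only on $\nu$.

The noise built for the first family has zero third cumulant but need not be symmetric. Requiring symmetry does not improve the rate in our moment class.

**Proposition 3 (Symmetric noise).** If $\nu$ is the law of $\mathrm{Poisson}(1)-1$, the first family in Proposition 2 can be chosen so that $\varepsilon_e$ and $-\varepsilon_e$ have the same law for every $e$.

**Proposition 4 (Upper bound).** Under Assumption 1, the estimators of Appendix A attain $\ell_{\rm dir}\lesssim\rho_{\rm dir}$ and $\max(\ell_{\rm op},\ell_{\rm span})\lesssim\rho_{\rm op}$, each with probability at least $1-2e^{-2d}$. The constants depend only on $L$.

Theorem 1 follows from Proposition 4 and from Proposition 2 with any one fixed $\nu$. Indeed, taking $\alpha=(1,\dots,1)$ gives $\ell_{\rm op}\ge1\wedge\|\sum_k\hat B_k-\sum_kB_k\|$. Appendices C–E prove the propositions.

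## 4 Results

Table 1 lists the resulting sample sizes. Each entry is both necessary and sufficient, up to constants, in the worst case over the stated class.

**Table 1:** Subjects needed for a small error $\rho$ under Assumption 1(i)–(iii), with $L$ fixed and sufficiently large. The last column also applies to the span when $K\le d/2$.

| Design | Further restriction | Directions | Operator |
|---|---|---|---|
| Unpaired | Gaussian noise | $d/\rho^2$ | $d/\rho^2$ |
| Unpaired | Condition (iv), $\Gamma\le K$ | $d/\rho^2$ | $d\Gamma/\rho^2$ |
| Unpaired | None, or sub-Gaussian data | $d/\rho^2$ | $dK/\rho^2$ |
| Unpaired | Symmetric noise | $d/\rho^2$ | $dK/\rho^2$ |
| Paired | None | $d/\rho^2$ | $d/\rho^2$ |

## 5 Discussion

Tensor pipelines commonly estimate a signal subspace, whiten it, and then seek directions. Under zero-third-cumulant noise, the first steps are the harder ones. Suppose $n=0$, $K\le d/2$ and $d\ll N\lesssim dK$. Then all $K$ directions can be estimated uniformly consistently, but neither their span nor the signal covariance can. In particular, no noise correction computed from these data supplies the consistent signal covariance that FIRE's Theorem 4 needs for vanishing error, uniformly over the class.

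The rates also give the value of additional environments. Subjects seen only outside the reference do not change the minimax order. One paired subject is worth order $\Gamma_K$ unpaired reference subjects for the operator, and order one for the directions.

## 6 Limitations

The bounds are worst-case statements about centered observations. The factor $K$ does not arise for the isotropic Gaussian noise in FIRE's simulations, and we make no claim about its benchmarks or predictive accuracy. Our estimator uses exponential-size nets, and its dependence on $L$ is not optimized. We do not determine the span rate for $K>d/2$. We also leave open the operator rate when the noise is symmetric and the data are sub-Gaussian with a dimension-free constant.

## 7 Conclusion

For well-conditioned models and unrestricted computation, FIRE's requirement $N\gtrsim d^2$ can be lowered to $N\gtrsim d$ for individual directions. For the operator built from those directions, the unpaired sample size is of order $dK$, which is quadratic when $K\asymp d$. Pairing removes the factor $K$, as does a dimension-free bound on quadratic fluctuations of the noise.

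## A Algorithm Pseudocode

The procedure takes $J$ independent copies of a pair $(u,u')$, in one of two modes.

- **Single mode:** $u=u'=u_1$ and $J=N+n$. Set $\Gamma_*=\Gamma_K$.
- **Paired mode:** $(u,u')=(u_1,u_2)$ and $J=n$. Set $\Gamma_*=1$.

For directions, use single mode and return the normalized columns of $W$ from Step 2. For the operator and span, use the mode with larger $J/\Gamma_*$ and run all four steps. If $J<576d$, return arbitrary directions.

**Step 1: Estimate the third moment.** Apply Lemma 7 to the first $\lfloor J/2\rfloor$ observations. This gives an estimate $\hat{\mathcal T}$ of $\mathcal T=\mathbb E(u,u')^{\otimes3}$, where $(u,u')\in\mathbb R^{2d}$.

**Step 2: Fit a pilot.** Minimize $\|\hat{\mathcal T}-\sum_k(w_k,w_k')^{\otimes3}\|$ over $d\times K$ matrices $W=[w_k]$ and $W'=[w_k']$ with singular values in $[L^{-2},L^2]$. This set is compact. Form the dual matrices $F=W(W^\top W)^{-1}$ and $F'=W'(W'^\top W')^{-1}$.

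**Step 3: Refine all directions together.** For $q\in\mathbb R^K$, put $M_q=F\operatorname{diag}(q)F'^\top$. Group the remaining observations two at a time. From each group $(u,u'),(\tilde u,\tilde u')$, form the bilinear map

$$Y(p,q)=\tfrac12\langle p,u-\tilde u\rangle\big(u^\top M_qu'-\tilde u^\top M_q\tilde u'\big).$$

Use Lemma 7 to estimate its mean by a matrix $\hat\Theta\in\mathbb R^{d\times K}$.

**Step 4: Form the operators.** Let $\hat B_k$ project onto column $k$ of $\hat\Theta$, chosen arbitrarily if that column vanishes. Let $\hat\Pi$ project onto the column span.

## B Auxiliary Inequalities

Call a centered random vector *regular* if its unit-direction marginals have $L^8$ norm $\lesssim1$.

**(M1)** A vector $X$ with independent centered coordinates of bounded $L^8$ norm is regular. It also satisfies $\|X^\top MX-\mathbb EX^\top MX\|_4\lesssim\|M\|_F$ (Whittle, 1960). Both properties pass to images under linear maps of bounded norm. In particular they hold for Gaussian vectors of bounded covariance.

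**(M2)** If $X,Y$ are independent and regular, then $\|X^\top MY\|_4\lesssim\|M\|_F$. Conditioning on $Y$ bounds the left side by a constant times $(\mathbb E\|MY\|^4)^{1/4}$. Minkowski's inequality then gives $(\mathbb E\|MY\|^4)^{1/2}\le\sum_j\|(MY)_j\|_4^2\lesssim\|M\|_F^2$.

**(M3)** If $X$ is regular, then $\|X^\top MX\|_4\lesssim\sqrt{\operatorname{rank}M}\,\|M\|_F$. Expand $M$ in singular vectors and apply Hölder's inequality to each term. This bounds the left side by a constant times the sum of the singular values.

Let $\mathsf W$ denote quadratic Wasserstein distance. Inside $\mathsf W$ and $\mathrm{KL}$, a random variable stands for its law. We use three further facts.

**(W1)** (Rio, 2009.) For independent centered real $X_k$ with total variance $\omega>0$,

$$\mathsf W^2\Big(\sum_kX_k,\ \mathcal N(0,\omega)\Big)\lesssim\omega^{-1}\sum_k\mathbb EX_k^4,$$

with a universal constant.

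**(W2)** Let $\gamma\sim\mathcal N(0,\Sigma)$, with $\Sigma\succ0$, be independent of the real variables $Y,Y'$. For any vector $h$,

$$\mathrm{KL}(hY+\gamma\,\|\,hY'+\gamma)\le\tfrac12\,h^\top\Sigma^{-1}h\;\mathsf W^2(Y,Y').$$

This standard bound follows by coupling $Y,Y'$ optimally and using joint convexity of KL.

**(W3)** (Talagrand, 1996.) For $\tau>0$, $\mathsf W^2(Y,\mathcal N(0,\tau^2))\le2\tau^2\,\mathrm{KL}(Y\,\|\,\mathcal N(0,\tau^2))$.

Finally, $\mathsf W^2$ is convex in each argument. Conditioning on less information therefore cannot increase the expected squared distance of a conditional law from a fixed law.

## C Proof of Proposition 2 (Lower bound for every loading law)

Constants in this appendix depend only on $\nu$. Let $\mu$ be its third moment.

For $r\ge1$, let $a\sim\nu^{\otimes r}$ and $s=r^{-1/2}(1,\dots,1)$. A *mask of size $r$* is a regular vector $(\xi,\zeta)\in\mathbb R^r\times\mathbb R$, independent of $a$ and with zero third cumulant, such that

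$$x=a+\xi,\qquad Z=\langle s,a\rangle+\zeta$$

satisfy, for some $\tau^2\in[0,5]$,

$$\mathbb E\,\mathsf W^2\big(\mathrm{Law}(Z\mid x),\ \mathcal N(0,\tau^2)\big)\lesssim1/r. \tag{2}$$

**Lemma 5 (Existence of masks).** Masks exist for every $r$, with constants independent of $r$. They are uniformly sub-Gaussian if $\nu$ is sub-Gaussian.

*Proof.* Take copies $a^{(1)},\dots,a^{(4)}$ of $a$, a vector $g\sim\mathcal N(0,I_r)$ and a fair sign $\chi$. Let these be independent of each other and of $a$. With $\lambda=2^{-1/3}$, set

$$\begin{aligned}
\xi&=a^{(1)}-\lambda\big(a^{(2)}+a^{(3)}\big)+\sqrt{1+\chi/2}\;g,\\
\zeta&=\big\langle s,\,-a^{(1)}+\lambda(a^{(2)}-a^{(3)})+a^{(4)}\big\rangle+2\mu\chi/\sqrt r.
\end{aligned}$$

Regularity follows from (M1) and the boundedness of $\chi$. If $\nu$ is sub-Gaussian, each of the finitely many summands has uniformly sub-Gaussian marginals.

*Third cumulant.* For $p\in\mathbb R^r$ and $t\in\mathbb R$, consider $\langle p,\xi\rangle+\sqrt r\,t\zeta$. The four copies contribute the third cumulant

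$$\mu\sum_{k=1}^r\Big[(p_k-t)^3-\tfrac12(p_k-t)^3-\tfrac12(p_k+t)^3+t^3\Big]=-3\mu t\|p\|^2.$$

The remaining independent summand is $\sqrt{1+\chi/2}\,\langle p,g\rangle+2\mu t\chi$. It is centered, with third moment

$$6\mu t\,\|p\|^2\,\mathbb E[\chi(1+\chi/2)]=3\mu t\|p\|^2.$$

The total vanishes for every $(p,t)$, so the third cumulant tensor is zero.

*Conditional law.* We have

$$\begin{aligned}
x&=(a+a^{(1)})-\lambda(a^{(2)}+a^{(3)})+\sqrt{1+\chi/2}\;g,\\
Z&=\langle s,a-a^{(1)}\rangle+\lambda\langle s,a^{(2)}-a^{(3)}\rangle+\langle s,a^{(4)}\rangle+2\mu\chi/\sqrt r.
\end{aligned}$$

Let $\mathcal G$ be generated by $\chi$, $g$ and all the unordered pairs $\{a_k,a_k^{(1)}\}$ and $\{a_k^{(2)},a_k^{(3)}\}$. Then $x$ is $\mathcal G$-measurable. Given $\mathcal G$, the first three terms of $Z$ are independent and the fourth is constant.

Put $\delta_k=|a_k-a_k^{(1)}|$. By exchangeability, the first term is conditionally $r^{-1/2}\sum_k\pm\delta_k$, with independent fair signs. Its conditional variance $\omega=r^{-1}\sum_k\delta_k^2$ has mean 2 and variance $O(1/r)$. Its squared Wasserstein distance from $\mathcal N(0,\omega)$ is bounded in two cases.

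- On $\{\omega\ge1\}$, (W1) gives $O(r^{-2}\sum_k\delta_k^4)$, which has expectation $O(1/r)$.
- On $\{\omega<1\}$, an independent coupling gives at most 2. This event has probability $O(1/r)$ by Chebyshev's inequality.

Also $\mathsf W^2(\mathcal N(0,\omega),\mathcal N(0,2))=(\sqrt\omega-\sqrt2)^2\le(\omega-2)^2/2$. The conditional law of the first term is therefore at expected squared distance $O(1/r)$ from $\mathcal N(0,2)$.

The same argument compares the second term with $\mathcal N(0,2\lambda^2)$. Fact (W1) compares the third with $\mathcal N(0,1)$. The square of the fourth is $4\mu^2/r$.

Couple the three random terms independently given $\mathcal G$. This proves (2) conditionally on $\mathcal G$, with $\tau^2=3+2\lambda^2<5$. Convexity gives it conditionally on $x$. □

**Lemma 6 (From masks to lower bounds).** Suppose $1\le r\le\min(\Gamma,K,d/2)$ and a mask of size $r$ is given. For sufficiently large $L$, a finite family in the model class forces spectral error

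$$\gtrsim1\wedge\sqrt{d/(n+N/r)}$$

with probability at least $1/2$ under some member. This holds for each of $\sum_kB_k$, $S$ and, if $K\le d/2$, $\Pi$. For $r=1$ it also holds for $\ell_{\rm dir}$.

*Proof.* **Step 1: Models.** Put $m=\lceil d/2\rceil$, and let $H$ be the span of the last $m$ coordinate vectors. Embed $s$ and $\xi$ in the first $r$ coordinates, which are orthogonal to $H$. Apply the mask to the first $r$ loadings, and take it independent of all the loadings. For $h\in H$ with $\|h\|\le1/4$, define

$$D=[\mathbf e_1,\dots,\mathbf e_K],\qquad A_1=I+hs^\top,\qquad \varepsilon_1=\xi+h\zeta+\gamma_h.$$

Here $\gamma_h$ is an independent centered Gaussian on the last $d-r$ coordinates, with covariance $I-\tau^2hh^\top\succeq I/2$ there. In every other environment, take $A_e=I$ and standard Gaussian noise.

The singular values of $C_1$ lie in $[3/4,5/4]$. The noise is regular and has zero third cumulant.

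To check (iv), expand the quadratic form in $\xi+h\zeta$ and $\gamma_h$. The first vector lies in a fixed subspace of dimension at most $r+1$. Applying (M3) to the compression of $M$ bounds its contribution by $O(\sqrt r\,\|M\|_F)$. By (M2) and (M1), the cross terms and the centered Gaussian term contribute $O(\|M\|_F)$. Since $r\le\Gamma$, Assumption 1 holds for $L\ge L_0(\nu)$.

**Step 2: Information.** The reference observation splits into two blocks:

$$u_1=\Big(x,\ \ hZ+\gamma_h+\sum_{r<k\le K}a_k\mathbf e_k\Big).$$

The law of $x$ does not depend on $h$. The final sum is independent of the other terms and has a fixed law, so removing it can only increase KL.

If $Z_0\sim\mathcal N(0,\tau^2)$ is independent, then $hZ_0+\gamma_h$ has the law of $\gamma_0$. Apply (W2) conditionally on $x$. For one unpaired reference subject, the divergence of model $h$ from model $0$ is at most

$$\|h\|^2\,\mathbb E\,\mathsf W^2\big(\mathrm{Law}(Z\mid x),\mathcal N(0,\tau^2)\big)\lesssim\|h\|^2/r.$$

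For a paired subject, also reveal the loadings. The other environments then carry no further information. The same argument, conditional on $(a,x)$ and using an independent coupling, gives the bound $\|h\|^2(\mathbb EZ^2+\tau^2)\lesssim\|h\|^2$.

Subjects observed only outside the reference contribute zero. The law $P_h$ of the full data therefore satisfies

$$\mathrm{KL}(P_h\,\|\,P_0)\lesssim\|h\|^2(n+N/r). \tag{3}$$

**Step 3: Separation.** The columns are $c_k=\mathbf e_k+h/\sqrt r$ for $k\le r$, and $c_k=\mathbf e_k$ otherwise. Hence

$$Ss=s+h,\qquad \Big(\sum_kB_k\Big)s=\frac{s+h}{1+\|h\|^2/r}.$$

If $K\le d/2$, then $h$ is orthogonal to $\mathbf e_1,\dots,\mathbf e_K$. The signal subspace is then the orthogonal sum of $\mathbb R(s+h)$ and $s^\perp\cap\operatorname{span}(\mathbf e_1,\dots,\mathbf e_K)$. Thus $\Pi s=(s+h)/(1+\|h\|^2)$.

In all three cases, the component in $H$ is $h/(1+\beta\|h\|^2)$ for a fixed $\beta\in[0,1]$. On $\|h\|\le1/4$, this map has a symmetric Jacobian with all eigenvalues at least $1/2$. The target matrices for $h$ and $h'$ are therefore at distance at least $\|h-h'\|/2$.

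For $r=1$, the same separation holds in $\ell_{\rm dir}$, which is a metric on unordered tuples. Matching $B_1(h)$ with $B_1(h')$ costs at least $\|h-h'\|/2$, by the calculation above. Matching it with $\mathbf e_k\mathbf e_k^\top$, $k\ge2$, costs at least $\|B_1(h)\mathbf e_1\|\ge1/2$.

**Step 4: Fano bound.** By volume comparison, the ball of radius $\theta$ in $H$ contains a $\theta/8$-separated set of at least $8^m$ points. By (3), we can choose $\theta\le1/4$ with

$$\theta\asymp1\wedge\sqrt{m/(n+N/r)},\qquad \max_{\|h\|\le\theta}\mathrm{KL}(P_h\,\|\,P_0)\le\tfrac16\,m\log8.$$

Fano's inequality shows that every test among these points has average error probability at least

$$1-\frac{\frac16m\log8+\log2}{m\log8}\ge\frac12.$$

An estimate with error below $\theta/32$ identifies the correct point, by Step 3. Since $m\ge d/2$, the lemma follows. □

*Proof of Proposition 2.* Apply Lemmas 5 and 6 with $r=\lfloor\min(\Gamma,K,d/2)\rfloor\ge\Gamma_K/4$. If $\nu$ is sub-Gaussian, each observation is a bounded linear image of uniformly sub-Gaussian vectors.

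For directions, take $r=1$, $(\xi,\zeta)=0$ and $\tau=0$. This is a mask, because the left side of (2) equals one. The resulting noise is Gaussian. □

## D Proof of Proposition 3 (Symmetric noise)

By Lemma 6 and its construction, it suffices to find a centrally symmetric mask of every size $r$. Constants here are universal.

**Step 1: Construction.** Let $g,g'$ be standard normal scalars, and write $g_\pm=\max(\pm g,0)$. Let $U$ have density proportional to $t^2e^{-t/r}$ on $(0,\infty)$. Take $a,g,g',U$ independent.

Write $\mathrm{Mult}(j)$ for the count vector of $j$ independent uniform draws from $\{1,\dots,r\}$. Using fresh draws for each term, set

$$j_\pm=\lfloor U+\sqrt r\,g_\pm\rfloor,\qquad \xi=\mathrm{Mult}(j_+)-\mathrm{Mult}'(j_-),\qquad \zeta=g'-g.$$

Negating $(g,g')$ and exchanging the two sequences of draws negates $(\xi,\zeta)$ and preserves the underlying law. The vector is thus symmetric.

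**Step 2: Moments.** Fix a unit $p$. Given $(j_+,j_-)$, the mean of $\langle p,\xi\rangle$ has absolute value at most $|j_+-j_-|/\sqrt r\le|g|+1$.

Its centered part is a sum of $j_++j_-$ independent terms. Each is bounded by 2 and has variance at most $1/r$. Rosenthal's inequality bounds the conditional eighth moment by $O(t^4+t)$, where $t=(j_++j_-)/r\le2U/r+|g|$.

The law of $U/r$ is fixed and has all moments. So $(\xi,\zeta)$ is regular, and symmetry makes its third cumulant zero.

**Step 3: Reduction to two totals.** Put $\bar a=\langle s,a\rangle$ and $Q=\sum_k(a_k+1)=r+\sqrt r\,\bar a$. Given $Q$, the Poisson vector $a+\mathbf 1$ has law $\mathrm{Mult}(Q)$. Define

$$X_1=\bar a+g,\qquad X_2=U+\sqrt r\,g_-.$$

Given $(Q,g,g',U)$, the vector $x+\mathbf 1$ is a difference of independent multinomials with totals

$$Q+j_+=\lfloor r+\sqrt r\,X_1+X_2\rfloor,\qquad j_-=\lfloor X_2\rfloor.$$

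The variable $Z=\bar a-g+g'$ is a function of $(Q,g,g')$. Therefore $x$ and $Z$ are conditionally independent given $(X_1,X_2)$. By convexity, it suffices to prove (2) with $(X_1,X_2)$ in place of $x$.

**Step 4: Entropy bound.** The pair $(X_1,Z)$ equals $\bar a(1,1)$ plus an independent nondegenerate Gaussian of fixed covariance. Replacing $\bar a$ by a standard normal gives the law $\mathcal N(0,2)\otimes\mathcal N(0,3)$. Facts (W1) and (W2) yield

$$\mathrm{KL}\big((X_1,Z)\,\|\,\mathcal N(0,2)\otimes\mathcal N(0,3)\big)\lesssim1/r.$$

We have $\mathbb EU^{-1}=1/(2r)$ and $\mathbb EU^{-2}=1/(2r^2)$. For $t\ge0$, the inequality $\log(1+y)\ge y-y^2/2$ gives

$$\mathrm{KL}(U+t\,\|\,U)=\frac tr-2\,\mathbb E\log\Big(1+\frac tU\Big)\le\frac{t^2}{2r^2}.$$

Since $U$ is independent of $(\bar a,g,g')$, convexity implies

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_2\mid X_1,Z)\,\|\,U\big)\le\frac{\mathbb E[r\,g_-^2]}{2r^2}=\frac1{4r}.$$

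Apply the chain rule in two orders:

$$\begin{aligned}
&\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid X_1,X_2)\,\|\,\mathcal N(0,3)\big)\\
&\qquad\le\mathrm{KL}\big((X_1,Z,X_2)\,\|\,\mathcal N(0,2)\otimes\mathcal N(0,3)\otimes\mathrm{Law}(U)\big)\lesssim1/r.
\end{aligned}$$

Fact (W3) now gives (2) with $\tau^2=3$. □

## E Proof of Proposition 4 (Upper bound)

Constants in this appendix depend only on $L$. The first lemma is standard.

**Lemma 7 (Median of means).** Consider $j\ge144d$ i.i.d. copies of a multilinear form $Y$ of order at most three, on spaces of dimension at most $2d$. Suppose its variance at any unit arguments is at most $\sigma^2$. There is an estimator, not depending on $\sigma$, with $\|\hat Y-\mathbb EY\|\lesssim\sigma\sqrt{d/j}$ with probability at least $1-e^{-2d}$.

*Proof.* Take a $1/6$-net of each unit sphere, giving at most $13^{6d}$ tuples. At each tuple, compute the median of $144d$ block means of equal size.

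By Chebyshev's inequality, a block mean is within $\eta=2\sigma/\sqrt{\lfloor j/(144d)\rfloor}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median misses this interval with probability at most $e^{-18d}$. The union bound is $13^{6d}e^{-18d}\le e^{-2d}$.

Choose a multilinear $\hat Y$ minimizing the largest discrepancy from these medians. It is within $2\eta$ of $\mathbb EY$ on the net. The norm of a form of order at most three is at most twice its maximum on this net. □

**Lemma 8 (Column stability).** Let $V=[v_k]$ and $W=[w_k]$ have $K$ columns and singular values in $[L^{-2},2L^2]$. Suppose $\eta=\|\sum_kv_k^{\otimes3}-\sum_kw_k^{\otimes3}\|$ is below a sufficiently small constant. Then, after a permutation, $\max_k\|v_k-w_k\|\lesssim\eta$.

*Proof.* Fix $k$, and let $f$ be column $k$ of $V(V^\top V)^{-1}$. Contracting both tensors with $f$ gives

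$$\|v_kv_k^\top-W\operatorname{diag}(\beta)W^\top\|\lesssim\eta,\qquad\beta=W^\top f.$$

If $K\ge2$, the second singular value of $W\operatorname{diag}(\beta)W^\top$ is therefore $O(\eta)$. Since $W$ is well conditioned, all entries of $\beta$ except one, say $\beta_j$, are $O(\eta)$. Hence, for any $K$,

$$\|v_kv_k^\top-\beta_jw_jw_j^\top\|\lesssim\eta.$$

Contracting with $f$ once and then twice gives $\|v_k-\beta_j^2w_j\|\lesssim\eta$ and $|1-\beta_j^3|\lesssim\eta$. Since $1+\beta_j+\beta_j^2\ge3/4$, we obtain $|1-\beta_j|\lesssim\eta$, and so $\|v_k-w_j\|\lesssim\eta$.

Distinct columns of $V$ are at least $\sqrt2L^{-2}$ apart. For small $\eta$, the map $k\mapsto j$ is therefore injective. □

*Proof of Proposition 4.* Fix either mode of Appendix A and put $\eta=\sqrt{d/J}$. All losses are at most one. We may therefore assume that $\eta$ is small for the direction claim, and that $\sqrt{\Gamma_*}\,\eta$ is small for the other claims.

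**Step 1: Pilot.** Write $u=Ca+\varepsilon$ and $u'=C'a+\varepsilon'$. Using real cube roots, put $V=C\operatorname{diag}(\mu_k^{1/3})$ and $V'=C'\operatorname{diag}(\mu_k^{1/3})$. Both matrices are feasible for the pilot fit.

In either mode, $(\varepsilon,\varepsilon')$ has zero third cumulant. Hence

$$\mathcal T=\sum_k(v_k,v_k')^{\otimes3}. \tag{4}$$

The vector $(u,u')$ is regular, so Lemma 7 gives $\|\hat{\mathcal T}-\mathcal T\|\lesssim\eta$ with probability at least $1-e^{-2d}$. The fitted tensor is then also within $O(\eta)$ of $\mathcal T$. Apply Lemma 8 to the stacked matrices and relabel the true columns:

$$\max_k\big(\|v_k-w_k\|+\|v_k'-w_k'\|\big)\lesssim\eta. \tag{5}$$

In single mode, this proves the direction bound. From now on, condition on a pilot satisfying (5).

**Step 2: Bias of the refinement.** Put $\Delta=(V-W)^\top F$ and $\Delta'=(V'-W')^\top F'$. Then $V^\top F=I+\Delta$ and $V'^\top F'=I+\Delta'$. Since $\mathbb Eu=0$, equation (4) gives

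$$\mathbb EY(p,q)=\mathbb E\big[\langle p,u\rangle\,u^\top M_qu'\big]=p^\top\Theta q,\qquad \Theta=V\big[(I+\Delta)\circ(I+\Delta')\big],$$

where $\circ$ is the entrywise product.

By (5), every row of $\Delta$ and $\Delta'$ has norm $O(\eta)$. By the singular value constraints, every column has norm $O(1)$. For unit vectors $y,z$, the Cauchy–Schwarz inequality gives

$$|y^\top(\Delta\circ\Delta')z|\le\Big(\sum_{j,k}y_j^2\Delta_{jk}^2\Big)^{1/2}\Big(\sum_{j,k}\Delta_{jk}'^{\,2}z_k^2\Big)^{1/2}\lesssim\eta.$$

The matrices $I\circ\Delta$ and $I\circ\Delta'$ are diagonal, with entries $O(\eta)$. Thus $\|\Theta-V\|\lesssim\eta$, although the pilot was controlled only column by column.

**Step 3: Variance of the refinement.** For unit $q$, the matrix $M_q$ has rank at most $K$ and $\|M_q\|_F\lesssim1$. Expand

$$u^\top M_qu'=a^\top C^\top M_qC'a+a^\top C^\top M_q\varepsilon'+\varepsilon^\top M_qC'a+\varepsilon^\top M_q\varepsilon'.$$

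By (M1) and (M2), the first three terms have centered $L^4$ norm $O(1)$. In paired mode, (M2) gives the same bound for the last term. In single mode, condition (iv) and (M3) give $O(\sqrt{\Gamma_K})$.

The mean of $u^\top M_qu'$ cancels in the difference defining $Y$. Hölder's inequality therefore gives $\mathbb EY(p,q)^2\lesssim\Gamma_*$ for unit $p,q$. Combine Lemma 7 with Step 2. With conditional probability at least $1-e^{-2d}$,

$$\|\hat\Theta-V\|\lesssim\rho:=\sqrt{\Gamma_*d/J}. \tag{6}$$

**Step 4: Operators and span.** The column norms of $V$ are bounded above and below, and those of $\hat\Theta$ differ from them by $O(\rho)$. Let $\bar V$ and $\bar\Theta$ be the column-normalized matrices. Normalization multiplies on the right by diagonal matrices that differ by $O(\rho)$, so $\|\bar\Theta-\bar V\|\lesssim\rho$. Uniformly over $\alpha\in[-1,1]^K$,

$$\Big\|\sum_k\alpha_k(\hat B_k-B_k)\Big\|=\big\|\bar\Theta\operatorname{diag}(\alpha)\bar\Theta^\top-\bar V\operatorname{diag}(\alpha)\bar V^\top\big\|\lesssim\rho.$$

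For small $\rho$, equation (6) keeps the smallest singular value $\sigma_K(\hat\Theta)$ bounded below. Both projectors then have rank $K$, and

$$\|\hat\Pi-\Pi\|=\|(I-\Pi)\hat\Pi\|\le\frac{\|\hat\Theta-V\|}{\sigma_K(\hat\Theta)}\lesssim\rho.$$

Finally, the chosen mode has $J/\Gamma_*\ge\max(n,N/\Gamma_K)\ge\tfrac12(n+N/\Gamma_K)$. This gives the stated rate. □
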